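\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\s}{\sigma}
\newcommand{\gl}{\lambda}
\newcommand{\go}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\Db}{\partial_{[t,T)}^\alpha}
\newcommand{\Df}{\partial_{(0,t]}^\alpha}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator*{\osc}{osc}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\begin{document}

\title{Regularization by memory in first order time-fractional Mean Field Games with rough forcing}
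\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the memory of the Caputo derivative of order $\alpha\in(0,1)$ can replace diffusion in a Mean Field Games system. We work on the torus, with a smooth, superlinear Hamiltonian $H(p)$ with positive definite Hessian and a regularizing coupling that need not be monotone. Suppose that the running cost (with a Lipschitz coupling), or a uniform current carrying the agents, is H\"older continuous and uniformly rough in time, with exponent less than $\alpha$. Then every equilibrium of the first order game has a density at every positive time, even if it starts from a Dirac mass. The density satisfies a time-integrated fractional Sobolev bound, uniformly in vanishing viscosity. The conclusion fails for $\alpha=1$. For currents the threshold is sharp: each current with H\"older exponent greater than $\alpha$ admits a game with a singular equilibrium. For smoother data we also prove that, under a fast sinusoidal current, first order equilibria converge along subsequences to solutions of the second order system, with a viscosity proportional to $\cos(\pi\alpha/2)$.
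\end{abstract}
\begin{description}
\item[{\bf AMS subject classification}:] 35Q89, 35R11, 35B65, 49N80.
\item[{\bf Keywords}:] Mean Field Games, Caputo derivative, absolute continuity, vanishing viscosity, stable subordinator.
\end{description}

\section{Introduction}
This paper concerns the spatial regularity of the distribution $m$ in the system
\begin{equation}\label{eq:mfg}
\begin{cases}
\Db u-\s\Delta u+H(Du)-c(t)\cdot Du=V(t,x)+f[m(t)](x)&\text{in }(0,T)\times\T^d,\\[4pt]
\Df m-\s\Delta m+\diver\big(m(c(t)-H_p(Du))\big)=0&\text{in }(0,T)\times\T^d,\\[4pt]
u(T)=u_T,\quad m(0)=m_0.
\end{cases}
\end{equation}
Here $m_0$ is a probability measure on $\T^d=\R^d/\Z^d$, $V$ is a running cost and $c$ is a uniform current, possibly zero. The viscosity $\s$ lies in $[0,1]$, and our main interest is $\s=0$. With $\alpha\in(0,1)$ and $\go_a(t)=t^{a-1}\mathbf 1_{t>0}/\Gamma(a)$, the Caputo derivatives are
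\[
\Df m(t)=\int_0^t\go_{1-\alpha}(t-t')\,\partial_tm(t')\,dt',\qquad
\Db u(t)=-\int_t^T\go_{1-\alpha}(t'-t)\,\partial_tu(t')\,dt'.
\]
Let $L(v)=\sup_p(-v\cdot p-H(p))$. The system says that, for the cost $F=V+f[m]$, the pair $(m,-H_p(Du))$ minimizes
\[
J_F(m,v)=\int_0^T\!\!\int_{\T^d}\big(L(v)+F+\go_{1-\alpha}(T-t)\,u_T\big)\,m(t,dx)\,dt
\]
under the constraint
\begin{equation}\label{eq:fp}
\Df m-\s\Delta m+\diver(m(c+v))=0,\qquad m(0)=m_0.
\end{equation}

Time-fractional versions of the Lasry--Lions system \cite{ll} were introduced by Camilli and De Maio \cite{cdm} and given a variational form by Tang and Camilli \cite{tc}. The form \eqref{eq:mfg}, with $\s=1$ and $c=0$, is due to Tang \cite{t}, and its first equation was studied by Camilli and Goffi \cite{cg}. In the inviscid case, measure solutions of Caputo transport equations are considered in \cite{cdm2}, and planning problems are computed in \cite{lwl}.

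Our starting point is the paper \cite{cdt} of Camilli, Duisembay and Tang, who constructed a convergent scheme for the viscous system. They also ran it outside the range of their theory, with $\s=0$ and agents who chase a moving target, and saw the density spread as if a diffusion were present. We ask whether this is a true smoothing effect of the nonlinear system.

For $\alpha=1$, $\s=0$ and a regularizing coupling there is no such effect. A Dirac mass can follow an optimal trajectory, and the usual theory obtains a density by assuming that $m_0$ has one \cite{card}. For $\alpha<1$ there are two obstacles. The value function has shocks, so the drift is discontinuous. Moreover the agents choose the drift, and they may choose one that keeps them together.

We prove that irregularity of the data in time overcomes both obstacles. Let $H$ be smooth and superlinear with $H_{pp}>0$, and let the costs be bounded in $C^2(\T^d)$. Theorem \ref{thm:main} assumes one of the following, with roughness defined in Section \ref{sec:control}.
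\begin{itemize}
\item There is no current, $DV$ is rough in time with exponent $\gamma<\alpha$, and $f$ is Lipschitz in $m$. In this case put $\kappa=\frac{\alpha-\gamma}{4(2\alpha+\gamma)}$.
\item The current is rough with exponent $\beta<\alpha$. In this case put $\kappa=\frac{\alpha-\beta}{\alpha+\beta}$.
\end{itemize}
Then, for every $m_0$ and every $\s\in[0,1]$, every equilibrium has a density at each $t>0$, and
\[
\int_0^T\|m(t)\|_{W^{s,1}(\T^d)}\,dt\le C\qquad\text{for }0<s<\kappa,
\]
with $C$ independent of $\s$ and $m_0$. The dimension and the horizon are arbitrary, and the costs need be neither convex nor monotone. The forcing is deterministic and can be arbitrarily small. Proposition \ref{prop:sharp} shows that no current of H\"older exponent $\beta>\alpha$ has this property for all games.

The smooth target used in \cite{cdt} is not rough. For a smooth forcing we identify the effect at high frequency. By Theorem \ref{thm:hom}, first order games with $C^4$ costs and a fast sinusoidal current converge, along subsequences, to the second order system analyzed in \cite{cdt}. Thus the Laplacian of that system can be produced by memory.

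The proofs regard $t$ as a state variable driven by a stable subordinator. Noise then passes from $t$ to $x$, as it passes from velocity to position in kinetic equations \cite{bou} and in nonlocal H\"ormander theorems \cite{hpz}. Those results concern a smooth prescribed drift that is assumed nondegenerate, while here nondegeneracy must be deduced from the data. We freeze coefficients on a short interval, following Fournier and Printems \cite{fp} and Debussche and Romito \cite{dr}. Our bound on second differences along optimal paths adapts an idea of Evans and Gomes \cite{eg}, and the notion of roughness is that of Hairer and Pillai \cite{hp}. The main new steps are a pointwise transfer of regularity from space to time (Lemma \ref{le:time}), and the splitting of the optimal feedback into an explicit rough term and a smooth term that cannot cancel it (Proposition \ref{prop:key}).

Section \ref{sec:control} defines equilibria and reduces the first order game to viscous estimates. Section \ref{sec:value} contains the estimates for the value function, and Section \ref{sec:reg} the regularity theorem. Section \ref{sec:conv} treats fast oscillations and Section \ref{sec:ex} gives examples. We end with some open questions.

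\section{The control problem}\label{sec:control}
Let $\cP$ be the set of probability measures on $\T^d$ with the weak topology, and write $C^k=C^k(\T^d)$. We always assume:
\begin{itemize}
\item[(H)] $H\in C^\infty(\R^d)$ is superlinear and $H_{pp}$ is positive definite everywhere.
\item[(F)] $c\in C([0,T];\R^d)$, $u_T\in C^2$, $V\in C([0,T];C^2)$ and $f\in C(\cP;C^2)$, all with norm at most $K$.
\end{itemize}
For $\beta\in(0,1)$, we call $g:[0,T]\to\R^n$ \emph{$\beta$-rough} with constant $K$ if $\|g\|_{C^\beta}\le K$ and
\[
\osc_I\,(\xi\cdot g)\ge K^{-1}|I|^\beta
\]
for all unit vectors $\xi$ and all intervals $I\subset[0,T]$ with $|I|\le1/K$. Adding a function with a larger H\"older exponent preserves roughness, with a new constant. The regularity theorem needs one of the following conditions.
\begin{itemize}
\item[(R1)] $c=0$; for some $\gamma\in(0,\alpha)$ and every $x$, $DV(\cdot,x)$ is $\gamma$-rough with constant $K$; and $\|Df[m]-Df[m']\|_\infty\le K\|m-m'\|_{(C^2)^*}$ for $m,m'\in\cP$.
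\item[(R2)] $c$ is $\beta$-rough with constant $K$, for some $\beta\in(0,\alpha)$.
\end{itemize}
Until Section \ref{sec:conv}, constants $C$ do not depend on $\s$ or $m_0$.

A pair $(m,v)$, with $m\in C([0,T];\cP)$ and $v\in L^1(m\,dt)$, is \emph{admissible} if \eqref{eq:fp} holds in the form $m=m_0+\go_\alpha*(\s\Delta m-\diver(m(c+v)))$ in $(C^2)^*$, for a.e.\ $t$. For $F\in C([0,T];C^2)$, let $\cU_\s(F)$ be the infimum of $J_F$ over admissible pairs. An \emph{equilibrium} is a curve $m$ such that some admissible pair $(m,v)$ minimizes $J_F$ for $F=V+f[m]$.

A \emph{test function} is a function $w\in C([0,T];C^2)$ of the form $w(t)=w(T)+\int_t^T\go_\alpha(t'-t)g(t')\,dt'$, with $g$ continuous. We set $\Db w=g$. After mollifying $w$ in $x$, Fubini's theorem gives the integration by parts formula
\begin{equation}\label{eq:parts}
\iint\Big(\Db w-\s\Delta w-(c+v)\cdot Dw+\go_{1-\alpha}(T-t)\,w(T)\Big)dm\,dt
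=\iint\go_{1-\alpha}(t)\,w\,dm_0\,dt
\end{equation}
for every admissible pair.

We extend $c$ and the test functions to $t\ge T$ by their final values. Then $\Db$ agrees on $[0,T)$ with
\[
\cD w(t)=\int_0^\infty\big(w(t)-w(t+z)\big)\,\nu(dz),\qquad \nu(dz)=\frac{\alpha\,z^{-1-\alpha}}{\Gamma(1-\alpha)}\,dz.
\]
For a smooth function $\chi(t)$ with $\chi,\chi'$ bounded,
\begin{equation}\label{eq:product}
\cD(\chi w)(t)=\chi(t)\cD w(t)+\int_0^\infty\big(\chi(t)-\chi(t+z)\big)w(t+z)\,\nu(dz).
\end{equation}
Such formulas extend from smooth functions to test functions by mollification in time, which commutes with $\cD$.

Let $Z$ be the driftless subordinator with L\'evy measure $\nu$, and $B$ an independent Brownian motion. Recall that $Z_r$ has the law of $r^{1/\alpha}Z_1$, that $Z_1$ has a bounded density, and that $\PP(Z_r\ge z)\le Crz^{-\alpha}$. Given $b\in C([0,T];C^1)$, extended in the same way, and a starting point $(t,x)$, set
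\[
t_r=t+Z_r,\qquad dX_r=b(t_r,X_r)\,dr+\sqrt{2\s}\,dB_r,\qquad X_0=x.
\]
The exit time $\tau=\inf\{r:t_r\ge T\}$ has mean $(T-t)^\alpha/\Gamma(1+\alpha)$. Put $\cL=\Db-\s\Delta-b\cdot D$. By It\^o's formula, for each test function $w$,
\begin{equation}\label{eq:dynkin}
w(t_{r\wedge\tau},X_{r\wedge\tau})+\int_0^{r\wedge\tau}\cL w(t_{r'},X_{r'})\,dr'\quad\text{is a martingale.}
\end{equation}

\begin{lemma}\label{le:linear}
Let $\s>0$ and $b\in C([0,T];C^1)$. There is a unique $m$ such that $(m,b-c)$ is admissible. For $\phi\in C([0,T];C^1)$,
\begin{equation}\label{eq:rep}
\iint\phi\,dm\,dt=\iint\go_{1-\alpha}(t)\,\E_{t,x}\Big[\int_0^\tau\phi(t_r,X_r)\,dr\Big]\,m_0(dx)\,dt.
\end{equation}
\end{lemma}
\begin{proof}
The kernel in Duhamel's formula is the Mittag-Leffler operator $t^{\alpha-1}E_{\alpha,\alpha}(\s t^\alpha\Delta)$. It is a mixture of heat kernels, and it gains $a<2$ derivatives, in the H\"older and $L^1$ scales, with the integrable norm $C_\s t^{\alpha(1-a/2)-1}$. Picard iteration therefore gives a weakly continuous curve $m$ of signed measures of mass one that solves \eqref{eq:fp}. It also gives a test function $\psi$ with $\cL\psi=\phi$ and $\psi(T)=0$. Applying \eqref{eq:parts} and \eqref{eq:dynkin} to $\psi$ yields \eqref{eq:rep} for every solution. Positivity and uniqueness follow.
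\end{proof}

In the next statements the constants also depend on a bound for $F$ in $C([0,T];C^2)$.

\begin{proposition}\label{prop:hjb}
Let $\s>0$ and $F\in C([0,T];C^2)$. There is a test function $u$ such that
\begin{equation}\label{eq:hjb}
\Db u-\s\Delta u+H(Du)-c\cdot Du=F,\qquad u(T)=u_T.
\end{equation}
It satisfies $|Du|\le C_0$ and $D^2u\le C_0I$, with $C_0\ge1$ independent of $\s$. The functional $J_F$ has a unique minimizer $(m^{\s,F},v)$, and $v=-H_p(Du)$. Moreover,
\begin{equation}\label{eq:holder}
\|m^{\s,F}(t)-m^{\s,F}(t')\|_{(C^2)^*}\le C|t-t'|^\alpha.
\end{equation}
\end{proposition}
\begin{proof}
Modify $H$ outside a large ball so that it is smooth, convex and Lipschitz. Picard iteration gives a solution in $C([0,T];C^1)$, and repeated use of the smoothing property above places it in $C([0,T];C^2)$. Take $b=c-H_p(Du)$ and write $u^y=u(t,x+y)$. Then
\begin{equation}\label{eq:diff}
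\cL(u^y-u)=F^y-F-R_y,\qquad R_y=H(Du^y)-H(Du)-H_p(Du)\cdot(Du^y-Du)\ge0.
\end{equation}
By \eqref{eq:dynkin}, $u^y-u\le C_0|y|$ and $u^y+u^{-y}-2u\le C_0|y|^2$, with $C_0$ independent of $H$. Thus the modification plays no role. Formula \eqref{eq:parts} gives
\begin{equation}\label{eq:verif}
J_F(m,v)=\iint\go_{1-\alpha}(t)\,u\,dm_0\,dt+\iint\big(L(v)+v\cdot Du+H(Du)\big)\,dm\,dt.
\end{equation}
The last integrand is nonnegative and vanishes only for $v=-H_p(Du)$. Lemma \ref{le:linear} now identifies the minimizer. Its drift is bounded, which gives \eqref{eq:holder}.
\end{proof}

Hence, for $\s>0$, equilibria are exactly the solutions of \eqref{eq:mfg} with $u$ a test function. For $\s=0$ they include all such solutions, by \eqref{eq:verif}, and all vanishing viscosity limits, by the next lemma.

\begin{lemma}\label{le:stab}
We have $\cU_\s(F)\to\cU_0(F)$ as $\s\to0$. Let $\s_n>0$ be constant or tend to zero, with limit $\s$. Let $F_n,F$ be bounded in $C([0,T];C^2)$, with $F_n\to F$ in $L^1(0,T;C^0)$. Then a subsequence of $m^{\s_n,F_n}$ converges in $C([0,T];\cP)$ to a curve that is optimal for $\cU_\s(F)$. Equilibria exist for every $\s\in[0,1]$.
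\end{lemma}
\begin{proof}
Test a pair that is admissible for zero viscosity with the solution of \eqref{eq:hjb}. Since $\Delta u\le dC_0$, we get $\cU_0(F)\ge\cU_\s(F)-C\s$. Also, $\cU_\s$ is $1$-Lipschitz for the norm of $L^1(0,T;C^0)$. By \eqref{eq:holder} and the bound on the velocities, a subsequence of the optimal curves and fluxes converges to an admissible $(m,mv)$. The functional is convex and lower semicontinuous in $(m,mv)$, so
\[
J_F(m,v)\le\liminf_n\cU_{\s_n}(F)\le\cU_\s(F).
\]
This proves the first two claims. For $\s>0$, the map $m\mapsto m^{\s,V+f[m]}$ is thus continuous, with relatively compact range, and Schauder's theorem gives an equilibrium. Letting $\s\to0$ gives one for $\s=0$.
\end{proof}

For $\s=0$ minimizers need not be unique, and we do not assume that they are vanishing viscosity limits. The following lemma transfers convex estimates to all of them.

\begin{lemma}\label{le:hull}
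Let $m$ be optimal for $\cU_0(F)$. Then $m$ belongs to the closed convex hull $\mathcal C$, in $C([0,T];\cP)$, of the curves $m^{\s,F+\phi}$ with $0<\s\le1$ and $\|\phi\|_{C^2([0,T]\times\T^d)}\le1$. In particular, $m$ satisfies \eqref{eq:holder}.
\end{lemma}
\begin{proof}
By \eqref{eq:holder}, $\mathcal C$ is compact, so it is also weakly compact as a set of measures on $[0,T]\times\T^d$. If $m\notin\mathcal C$, the Hahn--Banach theorem gives a smooth $\phi$, which we normalize, such that
\[
\iint\phi\,dm\,dt<a:=\min_{m'\in\mathcal C}\iint\phi\,dm'\,dt.
\]
Using the minimizer for $F+\phi$ as a competitor for $F$ gives $\cU_\s(F+\phi)\ge\cU_\s(F)+a$ for $\s>0$. By Lemma \ref{le:stab} this also holds for $\s=0$. But $\cU_0(F+\phi)\le\cU_0(F)+\iint\phi\,dm\,dt$, a contradiction.
\end{proof}

\section{Estimates for the value function}\label{sec:value}
In this section $\s\in(0,1]$, $u$ solves \eqref{eq:hjb}, and $b=c-H_p(Du)$. We regard $u$ as a periodic function on $\R^d$.

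\subsection{Regularity in space}
There is no lower bound on $D^2u$ that is uniform in $\s$. However, optimal paths spend little time where second differences are large.

\begin{lemma}\label{le:space}
For every $\gl\ge2$ there is a continuous function $Q\ge1$ on $[0,\infty)\times\T^d$ such that, for all $t,x,y$ and all stopping times $\rho\le\tau$,
\begin{gather}
|Du(t,x+y)-Du(t,x)|\le CQ(t,x)\,(|y|+\gl^{-1}),\label{eq:Q1}\\
\E_{t,x}\,Q(t_\rho,X_\rho)\le CQ(t,x),\qquad
\E_{t,x}\int_0^\tau Q(t_r,X_r)\,dr\le C(\log\gl)^2.\label{eq:Q2}
\end{gather}
\end{lemma}
\begin{proof}
For $0<h\le1$, let $\langle\cdot\rangle$ be the average over $|y|\le4h$, and set
\[
Q_h=h^{-2}\big\langle C_0|y|^2+u-u^y\big\rangle.
\]
At a fixed $(t,x)$, the function $\varphi(y)=C_0|y|^2+u+Du\cdot y-u^y$ is convex. It satisfies $\varphi(0)=0$, $\varphi\ge C_0|y|^2/2$ and $\langle\varphi\rangle=h^2Q_h$. Hence $1\le Q_h\le C/h$. Convexity gives $\varphi\le Ch^2Q_h$ for $|y|\le3h$, and then $|D\varphi|\le ChQ_h$ for $|y|\le2h$. Therefore
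\begin{equation}\label{eq:Qh}
|Du^y-Du|\le ChQ_h\qquad\text{for }|y|\le2h.
\end{equation}
Conversely, $\varphi(y)\le D\varphi(y)\cdot y$ implies $Q_h\le C+4h^{-1}\langle|Du^y-Du|\rangle$.

Since $|Du|\le C_0$, assumption (H) gives $R_y\ge C^{-1}|Du^y-Du|^2$. Averaging \eqref{eq:diff}, we obtain the Riccati inequality
\[
\cL Q_h=h^{-2}\langle F-F^y+R_y\rangle\ge C^{-1}Q_h^2-C.
\]
By \eqref{eq:dynkin}, $\E\,Q_h(t_\rho,X_\rho)\le Q_h(t,x)+C$. It\^o's formula for the concave function $\log$ gives
\[
\E\int_0^\tau\frac{\cL Q_h}{Q_h}(t_r,X_r)\,dr\le\log Q_h(t,x),
\]
so $\E\int_0^\tau Q_h\,dr\le C\log(2/h)$. Let $Q$ be the sum of $Q_h$ over the dyadic $h\in[\gl^{-1},1]$. Then \eqref{eq:Q2} holds. Estimate \eqref{eq:Q1} follows from \eqref{eq:Qh} for $|y|\le1$, and from $|Du|\le C_0$ otherwise.
\end{proof}

\subsection{Regularity in time}
A spatial bound at a single point controls the gradient at all later times.

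\begin{lemma}\label{le:time}
Let $\eta\in(0,1)$, $h_0\ge\s$ and $R\ge1$. Suppose that, at some point $(t,x)$, the vector $p_0=Du(t,x)$ satisfies $|Du(t,x+y)-p_0|\le R(|y|+h_0)$ for all $y$. Then
\[
|Du(t+z,x+y)-p_0|\le C_\eta R\,(z^\alpha+|y|+h_0)^{1-\eta}\qquad\text{for all }z\ge0,\ y\in\R^d.
\]
\end{lemma}
\begin{proof}
Set
\[
A(\ell)=\sup_{z^\alpha\le\ell,\ |y|\le\ell}|Du(t+z,x+y)-p_0|,\qquad A^*=\sup_{\ell\ge h_0}\ell^{\eta-1}A(\ell)<\infty.
\]
We must show that $A^*\le C_\eta R$. Since $A\le2C_0$, only $\ell\in[h_0,1]$ matters. Fix such an $\ell$ and put $h=M\ell$, with $M\ge2$ to be chosen. The constants below do not depend on $M$.

Let $\tilde u$ be the convolution of $u$ with an even mollifier supported in the ball of radius $\ell$. For $|y|\le h$ define
\[
w(z)=\tilde u(t+z,x+y)-\tilde u(t+z,x)-p_0\cdot y,\qquad a=A^*h^{1-\eta}+h.
\]
The hypothesis and the definition of $A^*$ give
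\[
|w(0)|\le CRh^2,\qquad |w(z)|\le Cah\,(1+z^\alpha/h)^{1-\eta}\quad(z\ge0).
\]
Mollify \eqref{eq:hjb} and subtract its values at $x+y$ and at $x$. For $z\le2h^{1/\alpha}$, the first order terms contribute at most $CA(2h)$. The viscous terms contribute at most $C\s\ell^{-1}A(2h)\le CA(2h)$, and $F$ contributes at most $Ch$. Also $\cD w=0$ for $t+z\ge T$. Thus $|\cD w|\le Ca$ on $[0,2h^{1/\alpha}]$.

Take a smooth cutoff $\chi$, equal to $1$ on $[0,h^{1/\alpha}]$ and to $0$ beyond $2h^{1/\alpha}$. By \eqref{eq:product} and scaling,
\[
|\cD(\chi w)|\le Ca+Ca\int_0^\infty\min(1,z)(1+z^\alpha)^{1-\eta}\,\nu(dz)\le C_\eta a.
\]
The function $\chi w$ is the fractional integral of $\cD(\chi w)$, so $|w(z)-w(0)|\le C_\eta a\ell$ for $z^\alpha\le\ell$. At the points in question $|\tilde u-u|\le\ell A(2h)$. Hence, for $z^\alpha\le\ell$ and $|y|\le h$,
\[
|u(t+z,x+y)-u(t+z,x)-p_0\cdot y|\le C_\eta\big(Rh^2+A^*\ell h^{1-\eta}\big).
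\]
A function with Hessian at most $C_0I$, bounded by $E$ on a ball of radius $h$, has gradient at most $C(E/h+h)$ on the concentric ball of radius $h/2$. Since $\ell\le h/2$,
\[
A(\ell)\le C_\eta\big(RM\ell+M^{-\eta}A^*\ell^{1-\eta}\big).
\]
Thus $A^*\le C_\eta RM+C_\eta M^{-\eta}A^*$. Choose $M$ so that $C_\eta M^{-\eta}\le1/2$.
\end{proof}

\section{Regularity of the equilibria}\label{sec:reg}
Under (R1) we put $\beta=\alpha+\gamma$. In both cases we set $\theta=\alpha/(\alpha+\beta)$, so that $\theta\in(\frac13,\frac12)$ under (R1) and $\theta\in(\frac12,1)$ under (R2). Define
\[
\kappa=\frac{3\theta-1}{4}=\frac{\alpha-\gamma}{4(2\alpha+\gamma)}\quad\text{under (R1)},\qquad
\kappa=2\theta-1=\frac{\alpha-\beta}{\alpha+\beta}\quad\text{under (R2)}.
\]

We need an oscillatory estimate for a function $G:[0,\infty)\to\R^d$ of one of two types. Under (R2), $G=c$. Under (R1),
\begin{equation}\label{eq:G}
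G(t)=\int_t^\infty\go_\alpha(t'-t)\,g(t')\,dt',
\end{equation}
where $g$ is $\gamma$-rough on $[0,T]$, affine on $[T,T+1]$, and zero afterwards. The estimate says that a smooth function cannot cancel the oscillation of $G$.

\begin{lemma}\label{le:osc}
For every $N\ge1$ there is $C_N$, depending also on the roughness constant, with the following property. Let $k\in\R^d$, $|k|\ge C_N$, and $\delta=|k|^{-1/(\alpha+\beta)}$. Let $\Pi:[0,\infty)^2\to\R^d$ be bounded, measurable and smooth in its first variable, with $|k|\delta^{N+1}|\partial_t^{N+1}\Pi|\le1$. If $|\psi|\le1$ and $\psi=0$ on $[T,\infty)$, then for all $t,\ep\ge0$
\[
\Big|\E_t\Big[\psi(t_\ep)\exp\Big(i\int_0^\ep k\cdot\big(G(t_r)+\Pi(t_r,r)\big)dr\Big)\Big]\Big|\le C_N\exp\big(-\ep|k|^\theta/C_N\big).
\]
\end{lemma}
The proof is given in the Appendix. The central estimate is the following.

\begin{proposition}\label{prop:key}
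Let $\s\in(0,1]$ and $F\in C([0,T];C^2)$. Assume either that $c=0$ and $DF(\cdot,x)$ is $\gamma$-rough uniformly in $x$, with $\gamma<\alpha$, or that (R2) holds. Let $\kappa$ be the corresponding exponent and $0<s<\kappa$. Let $\phi$ be continuous on $[0,T]\times\T^d$, with $|\phi|\le1$ and spatial frequencies in $\{k\in2\pi\Z^d:\gl/2\le|k|\le2\gl\}$, where $\gl\ge1$. Then the optimal process satisfies
\[
\Big|\E_{t,x}\int_0^\tau\phi(t_r,X_r)\,dr\Big|\le C\gl^{-s}\qquad\text{for all }(t,x).
\]
\end{proposition}
\begin{proof}
We may assume that $\gl$ is large. Set $\phi=0$ for $t\ge T$, and note that $|D\phi|\le C\gl$. Fix a small $\eta>0$. We write $a\lesssim a'$ for $a\le C_\eta\gl^{C\eta}a'$, where the constant in the exponent does not depend on $\eta$. A quantity is \emph{negligible} if it is $O(\gl^{-j})$ for every $j$. Put
\begin{equation}\label{eq:eps}
\ep=\frac{\gl^\eta}{\gl^\theta+\s\gl^2},\qquad\text{so that}\qquad \ep\lesssim\gl^{-\theta},\quad\s\ep\lesssim\gl^{-2}.
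\end{equation}
Let $S=\gl^{\kappa-\theta}=\gl^{-(1+\theta)/4}$ for a rough cost, and $S=0$ for a rough current. In both cases $S\le\gl^{-\kappa}$.

\emph{Step 1: reduction.} With $Q$ from Lemma \ref{le:space}, we shall prove that
\begin{equation}\label{eq:step}
|\E_{t,x}\,\phi(t_\ep,X_\ep)|\lesssim\gl^{-\kappa}Q(t,x)\qquad\text{if }T-t>\gl^\eta S^{1/\alpha}.
\end{equation}
The expected time that $t_r$ spends in $[T-\gl^\eta S^{1/\alpha},T)$ is $\lesssim S$. The Markov property and \eqref{eq:Q2} then give
\[
\Big|\E\int_0^\infty\phi(t_r,X_r)\,dr\Big|\lesssim\ep+S+\gl^{-\kappa}\,\E\int_0^\tau Q(t_r,X_r)\,dr\lesssim\gl^{-\kappa}.
\]
This is the assertion if $\eta$ is small.

Fix $(t,x)$ and write $Q_0=Q(t,x)$, $p_0=Du(t,x)$ and $P_r=Du(t_r,X_r)$. By \eqref{eq:Q1} and Lemma \ref{le:time} with $h_0=\s+\gl^{-1}$,
\begin{equation}\label{eq:P}
|P_r-p_0|\le C_\eta Q_0\big(Z_r^\alpha+|X_r-x|+\s+\gl^{-1}\big)^{1-\eta}.
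\end{equation}
We shall compare $X_\ep$ with a random variable of the form
\begin{equation}\label{eq:tilde}
\tilde X=x'+A\int_0^\ep\big(G(t_r)+\Pi(t_r,r)\big)\,dr+\sqrt{2\s}\,B_\ep.
\end{equation}
Here $x'$ is a fixed point and $A$ a fixed symmetric matrix with $|A|+|A^{-1}|\le C$. Suppose that $\Pi$ satisfies the hypothesis of Lemma \ref{le:osc} for all the vectors $Ak$, where $k$ is a frequency of $\phi$. Expanding $\phi$ in Fourier series and using the independence of $B$ and $Z$, we get
\begin{equation}\label{eq:negl}
|\E\,\phi(t_\ep,\tilde X)|\le C\gl^d\exp\big(-\ep(\gl^\theta+\s\gl^2)/C\big)=C\gl^de^{-\gl^\eta/C},
\end{equation}
which is negligible.

\emph{Step 2: rough current.} Take $x'=x-\ep H_p(p_0)$, $A=I$, $G=c$ and $\Pi=0$. We have $\E Z_r^{\alpha(1-\eta)}=C_\eta r^{1-\eta}$ and $\E|X_r-x|\le C(r+\s)$. So \eqref{eq:P} and \eqref{eq:eps} give
\[
\gl\,\E|X_\ep-\tilde X|\le C\gl\int_0^\ep\E|P_r-p_0|\,dr\lesssim Q_0\,\gl\ep\,(\gl^{-\theta}+\s)\lesssim Q_0\gl^{1-2\theta}.
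\]
Together with \eqref{eq:negl}, this proves \eqref{eq:step}.

\emph{Step 3: rough cost, construction of $\Pi$.} Now $c=0$, and the oscillation has to be found in $P_r$ itself. Define $G$ by \eqref{eq:G} with $g=DF(\cdot,x)$. Divide \eqref{eq:diff} by $|y|$, apply \eqref{eq:dynkin} and let $y\to0$. For fixed $\s$ we have $R_y=O(|y|^2)$, so $P_r+\int_0^rDF(t_{r'},X_{r'})\,dr'$ is a martingale up to time $\tau$. Since $\cD G=g$, so is
\begin{equation}\label{eq:mart}
P_r-G(t_r)+\int_0^r\big(DF(t_{r'},X_{r'})-DF(t_{r'},x)\big)\,dr'.
\end{equation}

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Mark each jump of $Z$ of size $z$, independently, with probability $\chi(zS^{-1/\alpha})$. Include the marks in the filtration $(\mathcal F_r)$, and let $\rho$ be the time of the first marked jump. By scaling, $\rho/S$ is exponential with a fixed rate. The variable $S^{-1/\alpha}Z_{\rho-}$ has a fixed law with an exponential tail, because the rescaled unmarked jumps are bounded. The marked jump is independent of $(\rho,Z_{\rho-})$, and its density is proportional to $\chi(zS^{-1/\alpha})z^{-1-\alpha}$. Set
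\[
n(t',r)=Du\big(t',x-rH_p(p_0)\big)-G(t'),\qquad \Pi(t',r)=\E\,n(t'+Z_\rho,\,r+\rho).
\]
The function $n$ is bounded. Differentiating the density of the marked jump, we obtain $|\partial_t^j\Pi|\le C_jS^{-j/\alpha}$ for all $j$. For $|k|$ comparable to $\gl$ we have $\delta S^{-1/\alpha}\le C\gl^{-\kappa/\alpha}$. So $\Pi$ satisfies the hypothesis of Lemma \ref{le:osc} once $(N+1)\kappa>\alpha$ and $\gl$ is large. By the lack of memory of $\rho$,
\begin{equation}\label{eq:Pi}
\Pi(t_r,r)=\E[\,n(t_\rho,\rho)\mid\mathcal F_r]\qquad\text{on }\{r<\rho\}.
\end{equation}

\emph{Step 4: rough cost, the error.} Outside an event of negligible probability,
\[
\rho\le\gl^\eta S,\qquad Z_{\rho-}\le\gl^\eta S^{1/\alpha},\qquad\sup_{r\le\rho}|B_r|\le\gl^\eta S^{1/2}.
\]
Suppose that these inequalities hold. Then $\rho\le\tau$, by the restriction in \eqref{eq:step}. For $r<\rho$ we have $|X_r-x|\lesssim S+\s$. Since $\gl^{-1}\le S^2$, \eqref{eq:P} gives
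\begin{equation}\label{eq:first}
|P_r-p_0|\lesssim Q_0(S+\s)\qquad(r<\rho).
\end{equation}
Put $e=S^2+\sqrt\s$. Integrating the equation for $X$, we find $|X_\rho-x+\rho H_p(p_0)|\lesssim Q_0e$. Now apply \eqref{eq:Q1} at the point $(t_\rho,X_\rho)$ to get
\[
|P_\rho-G(t_\rho)-n(t_\rho,\rho)|\lesssim Q(t_\rho,X_\rho)\,Q_0\,e.
\]
Also $\int_0^\rho|DF(t_r,X_r)-DF(t_r,x)|\,dr\lesssim e$. On the exceptional event the corresponding errors are at most $C(1+\rho)$, so their expectation is negligible.

Apply optional stopping to \eqref{eq:mart} at $\rho\wedge\tau$ and subtract \eqref{eq:Pi}. The first bound in \eqref{eq:Q2} yields, for every $r$,
\begin{equation}\label{eq:second}
\E\Big[\mathbf 1_{r<\rho\wedge\tau}\,\big|P_r-G(t_r)-\Pi(t_r,r)\big|\Big]\lesssim Q_0^2\,e.
\end{equation}
In \eqref{eq:tilde}, choose $A=-H_{pp}(p_0)$ and $x'=x-\ep H_p(p_0)+\ep H_{pp}(p_0)p_0$. Expand $H_p(P_r)$ to first order at $p_0$. Use \eqref{eq:second} for the linear term and \eqref{eq:first} for the quadratic remainder. This gives
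\[
\gl\,\E\big[\mathbf 1_{\ep<\rho\wedge\tau}|X_\ep-\tilde X|\big]\lesssim\gl\ep\,Q_0^2\,e\lesssim Q_0^2\big(\gl^{1-\theta}S^2+\gl^{-\theta/2}\big)\lesssim Q_0^2\gl^{-2\kappa},
\]
where we used \eqref{eq:eps} and $\theta<1/2$. Moreover $\PP(\rho\le\ep)\le C\ep/S\lesssim\gl^{-\kappa}$, and $\phi(t_\ep,\cdot)=0$ if $\tau\le\ep$. By \eqref{eq:negl} and $|\phi|\le1$,
\[
|\E\,\phi(t_\ep,X_\ep)|\lesssim\gl^{-\kappa}+\min\big(1,Q_0^2\gl^{-2\kappa}\big)\lesssim\gl^{-\kappa}Q_0.
\]
This is \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (H), (F), and either (R1) or (R2). Let $0<s<\kappa$ and $1<p<1+\frac{\alpha\kappa}{d(1+\alpha)}$. Then, for every $\s\in[0,1]$, every $m_0\in\cP$ and every equilibrium $m$, the measure $m(t)$ is absolutely continuous for all $t\in(0,T]$, and
\begin{equation}\label{eq:main}
\int_0^T\|m(t)\|_{W^{s,1}(\T^d)}\,dt\le C,\qquad\int_{\T^d}m(t,x)^p\,dx\le Ct^{-\alpha}.
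\end{equation}
The constant depends only on $d,\alpha,T,H,K,s,p$ and on $\gamma$ or $\beta$.
\end{theorem}
\begin{proof}
We first prove \eqref{eq:main} for $m=m^{\s,F}$, with $\s>0$ and $F$ as in Proposition \ref{prop:key}. Let $\Delta_\gl$ be the Littlewood--Paley projections. By \eqref{eq:rep}, Proposition \ref{prop:key} and duality, $\int_0^T\|\Delta_\gl m(t)\|_{L^1}\,dt\le C\gl^{-s'}$ for any $s'\in(s,\kappa)$. Summing over dyadic $\gl$ gives the first bound.

For the second bound, semiconcavity gives $\diver b=-\operatorname{tr}(H_{pp}D^2u)\ge-C_1$. Hence the Mittag-Leffler function $E_\alpha(C_1t^\alpha)$ is a supersolution of the Fokker--Planck equation. For $R\ge1$ put
\[
y=m-RE_\alpha(C_1t^\alpha),\qquad N(t)=\int_{\T^d}y(t,x)^+\,dx\quad(t>0),\qquad N(t)=1\quad(t\le0).
\]
We claim that $N(t)\le\E\,N(t-Z_r)$ for all $r>0$.

Suppose first that $m_0$ and $b$ are smooth in $x$, and extend $y$ to $t<0$ by its initial value. For a smooth, convex, nondecreasing $\Phi$, It\^o's formula for the process $t-Z_r$ gives
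\[
\Phi(y(t,x))\le\E\,\Phi(y(t-Z_r,x))+\E\int_0^r\big(\Phi'(y)\Df y\big)(t-Z_{r'},x)\,dr'.
\]
At positive times, $\int\Phi'(y)\Df y\,dx\le-\int(y\Phi'(y)-\Phi(y))\diver b\,dx$. The right side tends to zero as $\Phi$ approaches the positive part, and the claim follows. In general, mollify $m_0$ and $b$. This preserves $\diver b\ge-C_1$, and by Duhamel's formula the solutions converge in $L^1$ at each $t>0$.

A mollification of $m(t)$ at scale $CR^{-1/d}$ is bounded by $R$. So $N(t)\le CR^{-s/d}\|m(t)\|_{W^{s,1}}$, and $\int_0^TN\,dt\le CR^{-s/d}$. The density of $Z_r$ is at most $Cr^{-1/\alpha}$, hence
\[
N(t)\le Cr^{-1/\alpha}R^{-s/d}+Crt^{-\alpha}.
\]
Choose $r=R^{-a}$ with $a=\frac{\alpha s}{d(1+\alpha)}$. Then $N(t)\le Ct^{-\alpha}R^{-a}$. Since
\[
\int m^p\,dx=p(p-1)\int_0^\infty R^{p-2}\int(m-R)^+\,dx\,dR,
\]
the second bound follows by taking $s$ close to $\kappa$.

Now let $m$ be an equilibrium with $\s\in[0,1]$, and $F=V+f[m]$. By Proposition \ref{prop:hjb} or Lemma \ref{le:hull}, $m$ satisfies \eqref{eq:holder}. Under (R1), the map $t\mapsto Df[m(t)]$ is therefore $\alpha$-H\"older. As $\gamma<\alpha$, the gradient of $F+\phi$ is $\gamma$-rough with a uniform constant, for all $\phi$ as in Lemma \ref{le:hull}. Thus, under (R1) or (R2), all the curves $m^{\s',F+\phi}$ with $\s'\in(0,1]$ satisfy \eqref{eq:main} with one constant. This settles the case $\s>0$. The left sides of \eqref{eq:main}, set to $+\infty$ when there is no density, are convex and lower semicontinuous on $C([0,T];\cP)$. Lemma \ref{le:hull} therefore settles the case $\s=0$.
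\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, every sequence of equilibria with viscosities $\s_n\downarrow0$ has a subsequence that converges strongly in $L^1((0,T)\times\T^d)$ to a first order equilibrium.
\end{corollary}
\begin{proof}
By \eqref{eq:holder} and Lemma \ref{le:stab}, a subsequence converges in $C([0,T];\cP)$ to a first order equilibrium. Spatial mollifications at a fixed scale $\ell$ then converge uniformly. By \eqref{eq:main}, they differ from the original densities by at most $C\ell^s$ in $L^1$.
\end{proof}

\section{Convergence to the second order system}\label{sec:conv}
We now consider a smooth forcing. Fix $\bar\s\in(0,1]$ and, for a large frequency $\Omega$, take
\begin{equation}\label{eq:shake}
c^\Omega(t)=\Omega^{\alpha/2}\big(a_j\cos(j\Omega t)\big)_{j=1}^d,\qquad\text{where}\quad
\frac{a_j^2}{2j^\alpha}\cos\frac{\pi\alpha}{2}=\bar\s.
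\end{equation}
For $\alpha=1$ and fixed $a_j$, such a current only translates the population by $O(\Omega^{-1/2})$. For $\alpha<1$ it acts in the manner of Taylor dispersion \cite{tay}. A related effect was found by Sokolov and Klafter \cite{sk} for a different linear model of subdiffusion. The proof uses the perturbed test function method of Evans \cite{ev}.

\begin{theorem}\label{thm:hom}
Assume (H), and let $u_T\in C^4$, $V\in C([0,T];C^4)$, $f\in C(\cP;C^4)$ and $m_0\in\cP$. Let $m^\Omega$ be any equilibrium with $\s=0$ and $c=c^\Omega$. Every sequence $\Omega\to\infty$ has a subsequence along which $m^\Omega\to m$ in $L^1(0,T;(C^4)^*)$, where $(u,m)$ solves \eqref{eq:mfg} with $\s=\bar\s$ and $c=0$.
\end{theorem}
\begin{proof}
Constants may now depend on $\bar\s$, but not on $\Omega$. Let $\cU^\Omega$ be the value of the oscillating problem and $\bar\cU$ that of the limit problem. Put $e_\Omega=\Omega^{-\alpha/2}\log\Omega$. We claim that, on bounded subsets of $C([0,T];C^4)$,
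\begin{equation}\label{eq:values}
|\cU^\Omega(F)-\bar\cU(F)|\le Ce_\Omega.
\end{equation}
Let $u$ solve \eqref{eq:hjb} with $\s=\bar\s$ and $c=0$. As in Proposition \ref{prop:hjb}, $u$ is bounded in $C([0,T];C^4)$. Hence $\Db u$ is bounded in $C^2$, and $Du$, $D^2u$ are $\alpha$-H\"older in time.

Since $\cD e^{ijt}=(-ij)^\alpha e^{ijt}$, the function
\[
\chi(t)=\big(a_jj^{-\alpha}\cos(jt+\pi\alpha/2)\big)_{j=1}^d
\]
solves $\cD\chi=c^1$ on $\R$. By \eqref{eq:shake}, $c^1\otimes\chi$ has mean $\bar\s I$. So there is a trigonometric polynomial $\Xi$ with $\cD\Xi=c^1\otimes\chi-\bar\s I$. For $t\ge0$ set
\[
w=u+\Omega^{-\alpha/2}\chi(\Omega t)\cdot Du+\Omega^{-\alpha}\,\Xi(\Omega t):D^2u.
\]
By \eqref{eq:product}, the Leibniz rule holds for these products up to an error
\[
C\Omega^{-\alpha/2}\int_0^\infty\min(1,\Omega z)\min(1,z^\alpha)\,\nu(dz)\le Ce_\Omega.
\]
Therefore, on $[0,T)$,
\[
\cD w-c^\Omega\cdot Dw+H(Dw)=\cD u-\bar\s\Delta u+H(Du)+O(e_\Omega)=F+O(e_\Omega).
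\]
For $t\ge T$ we have $w=u_T+O(e_\Omega)$. The restriction of $w$ to $[0,T]$ is thus a test function with $\Db w=\cD w+O(e_\Omega(T-t)^{-\alpha})$. By \eqref{eq:parts}, every pair admissible for the oscillating problem satisfies
\[
J_F(m,v)=\bar\cU(F)+O(e_\Omega)+\iint\big(L(v)+v\cdot Dw+H(Dw)\big)\,dm\,dt.
\]
The last term is nonnegative and vanishes for $v=-H_p(Dw)$. An admissible pair with this velocity is obtained by letting $\s\to0$ in Lemma \ref{le:linear}. This proves \eqref{eq:values}.

Take $F=V+f[m^\Omega]$, and let $\bar m^\Omega$ be optimal for $\bar\cU(F)$. Let $\phi$ lie in the unit ball of $C([0,T];C^4)$, and let $\cL\psi=\phi$, $\psi(T)=0$, for the operator of the limit problem. For $0<\delta\le1$, testing with $u+\delta\psi$ gives
\[
\bar\cU(F+\delta\phi)\ge\bar\cU(F)+\delta\iint\phi\,d\bar m^\Omega\,dt-C\delta^2.
\]
On the other hand, $\cU^\Omega(F+\delta\phi)\le\cU^\Omega(F)+\delta\iint\phi\,dm^\Omega\,dt$. Use \eqref{eq:values}, choose $\delta=e_\Omega^{1/2}$ and take the supremum over $\phi$. We obtain
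\[
\int_0^T\|m^\Omega(t)-\bar m^\Omega(t)\|_{(C^4)^*}\,dt\le Ce_\Omega^{1/2}.
\]
By \eqref{eq:holder}, a subsequence of $\bar m^\Omega$ converges in $C([0,T];\cP)$ to some $m$. Then $m^\Omega\to m$ as stated, and $f[m^\Omega]\to f[m]$ in $L^1(0,T;C^0)$. By Lemma \ref{le:stab}, $m$ is an equilibrium of the limit problem.
\end{proof}

\section{Examples}\label{sec:ex}
\textbf{Example 1.} For $\beta\in(0,1)$ and a large number $A$, the Weierstrass curve
\[
W(t)=\sum_{l\ge0}A^{-l\beta}\big(\cos(jA^lt)\big)_{j=1}^n
\]
is $\beta$-rough. Indeed, on an interval of length $2\pi A^{-l}$, the $l$-th term of $\xi\cdot W$ has mean zero and mean square $A^{-2l\beta}/2$. Its oscillation is thus at least $A^{-l\beta}/\sqrt2$. The other terms together oscillate by at most $CA^{-l\beta}(A^{-\beta}+A^{\beta-1})$. For $n=d$ and $\beta<\alpha$, every nonzero multiple of $W$ satisfies (R2).

\medskip\noindent
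\textbf{Example 2.} Take $W$ as above, with $n=2d$ and exponent $\gamma<\alpha$. Let $V_0$ be smooth, let $a\ne0$, and set
\[
V(t,x)=V_0(t,x)+a\sum_{j=1}^d\big(W_j(t)\cos2\pi x_j+W_{d+j}(t)\sin2\pi x_j\big).
\]
For a unit vector $\xi$, the derivative of the sum in the direction $\xi$ is $2\pi\,\xi'\cdot W(t)$, with $\xi'=\xi'(x)$ a unit vector. Hence (R1) holds for $c=0$ and $f[m](x)=\Phi(x,\varrho*m(x))$, with any smooth $\Phi$ and $\varrho$. So one fixed perturbation of the cost, of arbitrarily small size, gives densities to all equilibria of all these games.

\medskip\noindent
\textbf{Example 3.} Let $\alpha=1$, $\s=0$, $f=0$ and $m_0=\delta_x$. For any $V$ and $c$ as in (F), the Dirac mass that follows an optimal trajectory from $x$ is an equilibrium. Roughness without memory therefore does not regularize.

\medskip
For $\alpha<1$, the agents can cancel any current that is too regular.

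\begin{proposition}\label{prop:sharp}
Let $c\in C^\beta([0,T];\R^d)$ with $\beta>\alpha$. Let $H(p)=|p|^2/2$, $f=0$, $\s=0$ and $m_0=\delta_0$. There are $V$ and $u_T$ satisfying (F), smooth in $x$, such that $m(t)\equiv\delta_0$ is an equilibrium.
\end{proposition}
\begin{proof}
Since $\beta>\alpha$, the integral defining $\cD c$ converges absolutely and is continuous. So
\[
u(t,x)=\frac1{2\pi}\sum_{j=1}^dc_j(t)\sin2\pi x_j
\]
is a test function. Set $V=\Db u+\frac12|Du|^2-c\cdot Du$ and $u_T=u(T)$. Since $Du(t,0)=c(t)$, the pair $(\delta_0,-Du)$ is admissible. It is optimal by \eqref{eq:verif}.
\end{proof}

\section{Discussion}
The spreading observed in \cite{cdt} has two rigorous counterparts in the nonlinear system. Under a rough forcing, memory creates densities from arbitrary measures. Under a fast sinusoidal current, it creates a Laplacian.

We do not claim that the exponents $\kappa$ are optimal. The threshold $\alpha$ is shown to be sharp only for currents, and the endpoint $\beta=\alpha$ is open. Proposition \ref{prop:sharp} rules out a smooth current that works for all games, but a given game might still be regularized by a generic smooth forcing. Local couplings are not covered, since Section \ref{sec:value} relies on semiconcavity. It would also be useful to know whether \eqref{eq:main} holds for the L1 scheme of \cite{cdt}, uniformly in the mesh.

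\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma \ref{le:osc}]
Note that $\delta^\alpha=|k|^{-\theta}$, and that the hypothesis on $\Pi$ is invariant under shifts of $r$. By the Markov property, it is enough to bound the left side, for $\ep=\delta^\alpha$, by a constant less than one. If $t+5\delta>T$, the bound $\PP(Z_1<5)$ will do. So assume $t+5\delta\le T$.

Let $\xi=k/|k|$. After scaling, the phase becomes
\[
\int_0^1\big(q(Z_r)+\tilde\Pi(Z_r,r)\big)\,dr,\qquad q(z)=\delta^{-\beta}\xi\cdot G(t+\delta z).
\]
By Taylor's formula, each $\tilde\Pi(\cdot,r)$ is within $C_N\delta^\alpha$, on $[0,3]$, of a polynomial of degree $N$.

\emph{Step 1.} We claim that, up to an affine function, $q$ lies in a fixed compact set $\mathcal K\subset C[0,3]$, no element of which is a polynomial on $[1,2]$.

For $a\in(0,1)$, let $\mathcal R_a$ be the set of functions $g_0$ on $[0,\infty)$ such that $g_0(0)=0$, $[g_0]_{C^a}\le C$, and $\osc_Ig_0\ge|I|^a/C$ for all intervals $I\subset[1,2]$. This set is compact for locally uniform convergence, and none of its elements is smooth on $(1,2)$. If $G=c$, then $q-q(0)\in\mathcal R_\beta$ and the claim follows.

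If $G$ is given by \eqref{eq:G}, then $g_0(y)=\delta^{-\gamma}\xi\cdot(g(t+\delta y)-g(t))$ belongs to $\mathcal R_\gamma$. Put
\[
\mathcal Tg_0(z)=\int_0^\infty\Big(\go_\alpha(y-z)-\mathbf 1_{y>4}\big(\go_\alpha(y)-z\go_\alpha'(y)\big)\Big)g_0(y)\,dy,\qquad0\le z\le3.
\]
The kernel is $O(y^{\alpha-3})$ at infinity and $\alpha+\gamma<2$. So $\mathcal T$ is continuous from $\mathcal R_\gamma$ to $C[0,3]$. Direct integration shows that $\mathcal T$ maps constants to affine functions, and hence $q-\mathcal Tg_0$ is affine. Take $\mathcal K=\mathcal T\mathcal R_\gamma$.

Suppose that $\mathcal Tg_0$ is a polynomial on $[1,2]$. Then $q_1(z)=\int_z^4\go_\alpha(y-z)g_0(y)\,dy$ is smooth on $(1,2)$. So is
\[
\int_z^4g_0(y)\,dy=\int_z^4\go_{1-\alpha}(y-z)\,q_1(y)\,dy,
\]
which is impossible for $g_0\in\mathcal R_\gamma$. This proves the claim.

\emph{Step 2.} For $q_0\in\mathcal K$ let
\[
\Lambda(q_0)=\sup_{\deg P\le N}\Big|\int_1^2e^{i(q_0(z)+P(z))}\,dz\Big|,
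\]
where the polynomials $P$ are real. Approximate $e^{iq_0}$ by step functions and apply van der Corput's lemma. This shows that the integral tends to zero when the norm of $P-P(0)$ tends to infinity. So $\Lambda(q_0)=1$ would force $q_0+P$ to be constant on $[1,2]$ for some $P$, contrary to Step 1. Since $\Lambda$ is $1$-Lipschitz in the uniform norm, $\Lambda\le1-2c_1$ on $\mathcal K$ for some $c_1>0$.

\emph{Step 3.} For a small $\eta_0>0$, consider the following event.
\begin{itemize}
\item On $[0,1]$, $Z$ has exactly two jumps of size at least $1$, at times $r_1<\eta_0$ and $r_2>1-\eta_0$.
\item Their sizes are $z$ and $\ell-z$, with $z\in[1,2]$ and $\ell\in[3,4]$.
\item The process $Z'$ formed by the other jumps satisfies $Z_1'\le\eta_0$.
\end{itemize}
This event has probability $c_2>0$. On it, condition on $r_1,r_2,\ell$ and $Z'$. Then $Z_1$ is fixed, and hence so is the value of $\psi$. The variable $z$ has a density on $[1,2]$ proportional to $(z(\ell-z))^{-1-\alpha}$, which is at least some $c_3>0$. Up to a constant, the phase equals
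\[
\int_{r_1}^{r_2}\big(q(z+Z_r')+\tilde\Pi(z+Z_r',r)\big)\,dr.
\]
The set $\mathcal K$ is bounded and equicontinuous. For $\eta_0$ and $\delta$ small, the phase is therefore within $c_1$ of $q_0(z)+P(z)$, with $q_0\in\mathcal K$ and $\deg P\le N$. By Step 2, the conditional expectation has modulus at most $1-c_1c_3$. The full expectation thus has modulus at most $1-c_1c_2c_3$.
\end{proof}

\end{document}
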